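# The First-Order Price of a Drifting Annotator in Monitoring-by-Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitors that read a text or image stream through an LLM can lose their false-alarm guarantee when the provider silently changes the model. We determine, to first order, what it costs to keep the guarantee. In our model the monitor sees only labels from a finite set and has $b\ge1$ annotator calls per document. Its average run length must be at least $A$ under all annotator drift that does not depend on the data or the calls. Its delay is measured when the annotator behaves as it did at calibration. If that annotator is noisy, each stream document may be annotated only once.

We prove that every such monitor has worst-case delay at least $(1-o(1))\log A/G(b)$ for an explicit rate $G(b)$. A betting strategy attains this bound without knowing the shift, provided the calibration size grows faster than $\log A$. For a reproducible annotator there is a sharp threshold: protection against drift costs no first-order delay if and only if $b$ is at least the largest likelihood ratio between the post- and pre-change labels. No finite budget suffices if annotator noise affects that ratio, or if the annotator may cache its answers. With one call per document, the delay is at least $(1-o(1))\log_2A$, however large the fixed shift.

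## 1 Introduction

Zhou et al. [1] detect shifts in unstructured data by betting on a learned witness function, centered at its mean over $m$ calibration documents. Their interpretable bettor obtains its features by asking an LLM yes/no questions about each document. Their control of the average run length to a false alarm ($\mathrm{ARL}_0$) requires this annotator to be stationary. In their Appendix B.2 they point out that providers can switch models without notice, and leave the issue to future work.

The requirement cannot simply be dropped. If a monitor only annotates documents as they arrive, a change of annotator can produce exactly the same labels as a change in the data. Re-annotating the calibration set at every step separates the two explanations, but takes $m+1$ calls per document. Re-annotating a few random calibration documents is cheaper, but adds sampling noise that slows detection.

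This raises the question: *how many annotator calls are needed to be safe against drift and still detect as fast as a monitor that trusts its annotator?*

Let $p$ and $q$ be the label distributions before and after the change. With a trusted annotator and one label per document, the optimal delay at $\mathrm{ARL}_0=A$ is asymptotic to $\log A/\mathrm{KL}(q\|p)$ [2, 3]. Suppose that the annotator is reproducible, meaning that each version gives each document a fixed label. Suppose also that drift does not depend on the data or the calls, and that $m\gg\log A$. Then the answer is exactly

$$b^*=\max_y\frac{q(y)}{p(y)}$$

calls per document. This is the largest possible payoff of the log-optimal bet.

The threshold follows from a formula for the optimal delay at every budget. We first prove a lower bound that covers adaptive and randomized monitors, whether or not they bet (Theorem 1). We then give a betting game with finite-sample false-alarm control under drift (Theorem 2), and a bettor that attains the lower bound (Theorem 3). Finally, we derive the threshold and show how noise and caching remove it (Theorems 4 and 5).

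## 2 Related work

**Monitoring through LLMs.** The closest work besides [1] is that of Li [4], who re-scores a fixed anchor set at a steady rate and runs a separate e-process to attribute drift to the judge. That paper examines the effect of the anchor budget experimentally. We know of no earlier lower bound on the number of calls, and no procedure shown to be delay-optimal under annotator drift.

**Two-sample testing by betting.** Sending fresh documents and controls through the same annotator turns monitoring into a two-sample problem [5, 6, 7]. We borrow from Lhéritier and Cazals [5] the device of choosing the source of each observation by a coin toss. Their approach does not use earlier labels of the controls. We show that its rate is optimal when the annotator may cache. Without caching, for reproducible annotators and $b=1$, our delay is smaller by a factor tending to four as the shift becomes small.

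**Sequential design and auditing.** Our tools are classical. The max–min over experiments is due to Chernoff [8] and has been used for change detection with controlled sensing [9, 10]. We obtain bets from a reverse information projection [11] and aggregate them as in an e-detector [12]. Checking stored records with probability proportional to their largest possible error comes from election auditing [13], and importance-weighted bets have been used in financial audits [14]. Our margin for calibration error is in the spirit of [15]. The contribution here is the solution of the drifting-annotator problem, and in particular the necessity and sufficiency of $b^*$.

## 3 Monitoring with a Drifting Annotator

All proofs are in Appendix A. Logarithms are natural, and $A$ is a positive integer.

### 3.1 The setting

A document is a pair $X=(S,\xi)$. Its *type* $S$ lies in a finite set $\mathcal S$. The independent uniform variable $\xi\in[0,1]$ stands for the rest of its content. Documents are independent. The calibration documents $Z_1,\dots,Z_m$ and the stream documents $X_1,\dots,X_{\tau^*}$ have type distribution $P$, and later documents have type distribution $Q$.

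The *reference annotator* answers a call on a document of type $s$ with a label drawn from a distribution $K_s$ on a finite set $\mathcal Y$. A label may, for example, list the answers to several concept questions. The annotator is *reproducible* if every $K_s$ is a point mass. Write $p=PK=\sum_sP_sK_s$ and $q=QK$. We assume that $P$ and $p$ have full support and that $q\ne p$.

The monitor knows $K$ and the types of the calibration documents. For a reproducible annotator we may identify types with labels, so this just means storing the calibration labels. The monitor learns everything else through calls. At step $t$ it adaptively submits finitely many documents from among $Z_1,\dots,Z_m,X_1,\dots,X_t$, and then decides whether to stop. Its stopping time is $\tau$.

**Assumption 1.** (i) The $j$th call of step $t$ is answered by a Markov kernel $K^{t,j}$ from documents to labels. The *schedule* $(K^{t,j})$ is unknown and arbitrary, but nonrandom. (ii) If $K$ is not reproducible, each stream document is submitted at most once.

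Condition (i) allows a new annotator at every call. Condition (ii) keeps $\mathrm{KL}(q\|p)$ as the benchmark, since repeated noisy labels would help even a trusting monitor. For reproducible $K$, the calls are unrestricted.

**Definition 1.** A monitor is *$A$-valid* if $\mathbb E[\tau]\ge A$ for every i.i.d. law of the documents and every schedule.

A *scenario* is a changepoint $\tau^*\ge0$ together with a schedule that equals the reference after $\tau^*$, such that $\Pr(\tau>\tau^*)>0$. The monitor has *delay $D$ at budget $b\ge1$* if, in every scenario,

$$\mathbb E[\tau-\tau^*\mid\tau>\tau^*]\le D,\qquad \mathbb E[\text{number of calls in steps }\tau^*+1,\dots,\tau\mid\tau>\tau^*]\le b(D+1).$$

A rate limit of $bn+1$ calls in any $n$ consecutive steps makes the second inequality follow from the first. The definition also permits bursts, such as a batch of re-annotations just before an alarm.

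### 3.2 A lower bound on the delay

A new annotator $R=(R_s)_{s\in\mathcal S}$ imitates a shift if fresh documents appear to follow $q$ while old documents appear unchanged. Its failures on these two counts are measured by

$$\kappa_0(R)=\mathrm{KL}(q\|PR),\qquad \kappa_1(R)=\max_s\mathrm{KL}(K_s\|R_s).$$

Of every $b$ calls, at most one can go to a fresh document. This leads to the rate

$$G(b)=\min_R\Big\{\max\{\kappa_0(R),\kappa_1(R)\}+(b-1)\kappa_1(R)\Big\}.\tag{1}$$

The minimum exists by compactness and lower semicontinuity. It is positive because $q\neq p$.

**Theorem 1.** *Under Assumption 1, let an $A$-valid monitor have delay $D$ at budget $b$. The monitor may know $P$ and $Q$, and $m$ is arbitrary. For every integer $L>D$,*

$$(D+1)\,G(b)\ \ge\ \Big(1-\frac DL\Big)\log\frac A{2L}-\log2.\tag{2}$$

*In particular, for fixed $P,Q,K,b$,*

$$D\ge\frac{\log A-2\log\log A}{G(b)}-O(1).$$

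*The proof uses only schedules in which each version lasts at least $L$ steps and is reproducible whenever $K$ is.*

*If $A$-validity is replaced by the requirement that $\Pr(\tau\le t)\le t/A$ for all $t$, then (2) still holds. In that case it uses only a null schedule with a single switch, and the scenario with $\tau^*=0$ and no drift.*

The last requirement is met by thresholded Shiryaev–Roberts e-detectors. See [16] for reasons to ask for more than $\mathrm{ARL}_0$ control.

## 4 Betting strategies

### 4.1 A game that stays fair under drift

We allow $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ calls at step $t$, and refer to these opportunities as *slots*. Set

$$\delta=\sqrt{\frac{\log(2^{|\mathcal Y|}\cdot4Ab)}{2m}}.$$

> **Audited-Game.** In each slot that it chooses to use:
>
> 1. Using anything seen so far, the bettor picks a witness $f:\mathcal Y\to[0,1]$, baselines $c_1,\dots,c_m\ge\max f$ with mean $\bar c$, and a probability vector $(w_0,\dots,w_m)$.
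> 2. An index $J$ is drawn from $w$. If $J=0$, a stream document that has never been submitted is sent to the annotator. Otherwise $Z_J$ is sent. Let $Y$ be the answer.
> 3. The payoff is $\dfrac{f(Y)}{w_0(\bar c+\delta)}$ if $J=0$, and $\dfrac{c_J-f(Y)}{m\,w_J(\bar c+\delta)}$ otherwise.

Let $E_t$ be the product of the payoffs at step $t$. Define

$$M_0=0,\qquad M_t=(1+M_{t-1})E_t,\qquad \tau=\min\{t:M_t\ge4A\}\wedge2A.$$

**Theorem 2.** *For every $m\ge1$, every bettor, every i.i.d. law of the documents and every nonrandom schedule, $\Pr(\tau\le t)\le t/(2A)$ for all $t$. Hence the monitor is $A$-valid.*

To see where $b^*$ comes from, take a reproducible annotator with stored labels $y_1,\dots,y_m$. Let $e:\mathcal Y\to[0,\infty)$ be any bet with $\frac1m\sum_ie(y_i)=1$, and let $e_{\max}$ be its maximum. Play

$$f=\frac e{e_{\max}},\qquad c_i=1,\qquad w_0=\frac1{e_{\max}},\qquad w_i=\frac{1-f(y_i)}m.$$

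Apart from the factor $1/(1+\delta)$, a fresh document pays $e(Y)$, and a calibration document whose label has not changed pays exactly $1$. The audits therefore add no noise to the payoffs, and there are $e_{\max}$ calls per fresh document on average. The bets used in the experiments of [1] have $e_{\max}\le3/2$. They need at most half an extra call per document on average, whatever the value of $m$.

### 4.2 An optimal bettor

A *plan* is a triple $\beta=(f,a,\pi)$. It consists of a witness $f\in(0,1)^{\mathcal Y}$, a baseline $a_s>\max f$ for each type, and a positive probability vector $\pi$ on $\{0\}\cup\mathcal S$ with $\pi_0<1/b$.

Let $\hat P$ be the empirical distribution of the calibration types $s_1,\dots,s_m$. The bettor executes a plan by playing $c_i=a_{s_i}$, $w_0=\pi_0$ and $w_i=\pi_{s_i}/(m\hat P_{s_i})$. It abstains if some type is missing. After the change, the expected log payoff is $\rho(\beta;\hat P,q)-\log(1+\delta/\bar c)$, where

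$$\rho(\beta;P,q)=\pi_0\sum_yq(y)\log\frac{f(y)}{\pi_0}+\sum_{s,y}\pi_sK_s(y)\log\frac{P_s(a_s-f(y))}{\pi_s}-\log\sum_sP_sa_s.\tag{3}$$

> **Plan-based Betting.** Fix a finite menu of plans and divide time into blocks of $\ell$ steps. In each block after the first:
>
> a) Let $\hat q$ be the empirical distribution of the labels of fresh documents obtained in the preceding block, or any distribution if there were none.
>
> b) Select the plan in the menu that maximizes $\rho(\beta;\hat P,\hat q)$.
>
> c) Execute it in every slot, drawing fresh documents from those that arrived in the preceding block. If these run out, wait for the next block.

**Theorem 3.** *Fix $K$ and $b$, and let $A\to\infty$ with $m/\log A\to\infty$. Under Assumption 1, there are menus and block lengths, not depending on $P$ or $Q$, for which Plan-based Betting is $A$-valid and, for each fixed $P$ and $Q$, has delay*

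$$(1+o(1))\frac{\log A}{G(b)}$$

*at budget $b$. By Theorem 1, this is first-order optimal.*

Under the requirement $\Pr(\tau\le t)\le t/A$, protection against a single switch therefore costs as much, to first order, as protection against a switch at every call.

## 5 The price of drift

### 5.1 The critical budget

Write $I=\mathrm{KL}(q\|p)$, $\Lambda=q/p$ and $b^*=\max_y\Lambda(y)$. Let $\sigma_s$ be the standard deviation of $\Lambda$ under $K_s$, and put $\sigma=\sum_sP_s\sigma_s$. Reproducible annotators have $\sigma=0$.

**Theorem 4.** *The rate (1) has the following properties.*

1. *$G(b)\le I$, with equality if and only if $\sigma=0$ and $b\ge b^*$.*
2. *$I-G(b)=\sigma^2/(2b)+O(b^{-2})$ as $b\to\infty$.*
3. *$G(1)\le\log2$, and $G(b)\le1+\log b$ for every $b\geq1$.*
4. *If $K$ is reproducible, then $G(1)\ge I/b^*$. Moreover, with $D_\infty(p\|r)=\log\max_yp(y)/r(y)$ and $r$ ranging over distributions on $\mathcal Y$,*

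$$G(b)=\min_r\Big\{\max\{\mathrm{KL}(q\|r),D_\infty(p\|r)\}+(b-1)D_\infty(p\|r)\Big\}.$$

For a reproducible annotator, subtle shifts are thus cheap to protect: $G(1)/I\to1$ as $q\to p$. Glaring shifts are expensive. If a concept of prevalence $\varepsilon<1/2$ rises to prevalence $1/2$, then $I\to\infty$ as $\varepsilon\to0$. Yet $G(1)\le\log2$, and recovering the full speed takes $1/(2\varepsilon)$ calls per document.

### 5.2 Annotators that remember

Assumption 1(i) fails if the provider caches answers or learns from earlier calls. To cover this case, take $K$ reproducible and change the model in three ways.

- The monitor is not given the calibration labels, but may request any of them from the reference annotator, free of charge, before step 1.
- Validity is required for annotators whose answers may depend on all previous calls and answers.
- In a scenario, the annotator always repeats its earlier answer on a document it has seen. After $\tau^*$ it gives reference labels to unseen documents.

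Define

$$G_{\rm mem}(b)=\min_r\Big\{\max\{\mathrm{KL}(q\|r),\mathrm{KL}(p\|r)\}+(b-1)\mathrm{KL}(p\|r)\Big\}.$$

**Theorem 5.** *In this model, every $A$-valid monitor with delay $D$ at budget $b$ satisfies (2) with $G_{\rm mem}$ in place of $G$. If $m\ge2Ab$, the delay $(1+o(1))\log A/G_{\rm mem}(b)$ is attained. Moreover, $G_{\rm mem}(b)<I$ for every finite $b$.*

The monitor that attains this bound is a two-sample bettor of the kind introduced in [5]. The rate $G_{\rm mem}(1)$ is the capacity of the channel with output distributions $p$ and $q$, which is asymptotic to $I/4$ as $q\to p$. For small shifts at one call per document, the possibility of a cache therefore quadruples the delay.

### 5.3 The shifts studied by Zhou et al.

The table evaluates our formulas at the prevalences reported in [1], treating the shifted attribute as a reproducible binary label. The entries are asymptotic constants, not experimental results. Rates are in nats per document.

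| Shift | Prevalence | $I$ | $G(1)$ | $G_{\rm mem}(1)$ | $b^*$ |
|---|---|---|---|---|---|
| Ambiance | 0.52 → 0.88 | 0.30 | 0.19 | 0.08 | 1.69 |
| Yellow bill | 0.17 → 0.64 | 0.55 | 0.21 | 0.12 | 3.76 |
| White crown | 0.30 → 0.95 | 0.96 | 0.42 | 0.26 | 3.17 |

## 6 Discussion

For a fixed finite label set, the stationarity requirement of [1] can be removed, and (1) gives the first-order cost of doing so. With a reproducible annotator that does not cache, the cost in delay vanishes at a finite budget. That budget is determined by the shift and does not grow with the calibration size.

The results have limits. The delay guarantee applies while the reference annotator is in force. After a permanent switch the stored labels need refreshing, which Theorem 2 permits. The lower bound concerns monitors that see only labels, so a stable local embedding could evade it. The margin $\delta$ is large at $m=30$, and we make no efficiency claim at that size. We leave open the optimal rate when stream documents may be sent repeatedly to a noisy annotator, and when the questions themselves are chosen adaptively.

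## Appendix A. Proofs

For a distribution $\mu$ and a function $g$ on $\mathcal Y$, write $\mu g=\sum_y\mu(y)g(y)$.

### A.1 Proof of Theorem 1

Let $R$ attain the minimum in (1), and abbreviate $\kappa_i=\kappa_i(R)$.

**The null schedule.** Use the reference annotator except in the windows $W_k=\{(2k-1)L+1,\dots,2kL\}$, $k\ge1$. If $K$ is not reproducible, answer each call in $W_k$ by an independent draw from $R_S$.

If $K$ is reproducible, split the binary digits of $\xi$ into independent uniform variables $\xi_1,\xi_2,\dots$. In $W_k$, give the document $(S,\xi)$ the $\xi_k$-quantile of $R_S$, for a fixed ordering of $\mathcal Y$. Each such version is a deterministic function of the document.

Let $\mathbb P_0$ be the law under this schedule when all documents have type distribution $P$.

**One window.** Fix $t=(2k-1)L$ with $\mathbb P_0(\tau>t)>0$. Let $\mathbb P_1$ be the scenario with $\tau^*=t$ whose schedule agrees with the null schedule up to $t$.

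Call a document *old* if it is a calibration document or arrived by step $t$. Condition on the monitor's internal randomness, its history up to $t$, and the types of all old documents. These variables have the same joint law under $\mathbb P_0$ and $\mathbb P_1$, and they determine whether $\tau>t$. Given them and the earlier answers, each call in $W_k$ is of one of three kinds.

- A first call on a new document has answer distribution $q$ under $\mathbb P_1$ and $PR$ under $\mathbb P_0$. The divergence is $\kappa_0$.
- If $K$ is reproducible, a call on a document already submitted in $W_k$ repeats the earlier answer under both laws. The divergence is zero.
- Any other call is on an old document, by Assumption 1(ii). If its type is $s$, the answer distributions are $K_s$ and $R_s$. In the reproducible case this holds because $\xi_k$ was not used before $W_k$. The divergence is at most $\kappa_1$.

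Stop the transcript at step $\tau\wedge(t+L)$, and condition on $\tau>t$. Under $\mathbb P_1$, the expected number of calls is at most $b(D+1)$. The expected number of the first kind is at most $D$, since one new document arrives per step. By the chain rule, the divergence between the two laws of the transcript is at most

$$b(D+1)\kappa_1+D(\kappa_0-\kappa_1)_+\le(D+1)G(b).$$

Put $h_i=\mathbb P_i(\tau\le t+L\mid\tau>t)$. Markov's inequality gives $h_1\ge1-D/L$. By data processing, the divergence is at least $h_1\log(1/h_0)-\log2$. Therefore

$$h_0\ge h:=\exp\Big(-\frac{(D+1)G(b)+\log2}{1-D/L}\Big).\tag{4}$$

**All windows.** By (4), $\mathbb P_0(\tau>2kL)\le(1-h)^k$ for every $k$. Hence $A\le\mathbb E_0[\tau]\le2L/h$, which is (2).

For the asymptotic form, we may assume $D\le\log A/G(b)$, and then take $L=\lceil\log^2A\rceil$.

**A single switch.** Let the version used in $W_1$ be in force from step 1 onward, and apply the one-window argument with $t=0$. It gives $h\le\mathbb P_0(\tau\le L)\le L/A$, which implies (2). ∎

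### A.2 Proof of Theorem 2

Fix a slot. Let $\mu$ be the distribution of its answer on a random document, and let $\mu_i$ be the distribution of its answer on $Z_i$. Put $\bar\mu=\frac1m\sum_i\mu_i$. Since the schedule is nonrandom, the $\mu_i$ are i.i.d. with mean $\mu$.

Call the slot *safe* if $\mu(B)-\bar\mu(B)\le\delta$ for all $B\subseteq\mathcal Y$. This event depends only on the calibration documents. By Hoeffding's inequality, it fails with probability at most $2^{|\mathcal Y|}e^{-2m\delta^2}=1/(4Ab)$.

In a safe slot, integrating over level sets gives $\mu f-\bar\mu f\le\delta$ for every $f:\mathcal Y\to[0,1]$. A stream document that has never been submitted is independent of the calibration documents and of the monitor's history. Conditionally on these, the expected payoff is at most

$$\frac{\mu f+\frac1m\sum_i(c_i-\mu_if)}{\bar c+\delta}\le1.$$

Indices with zero sampling probability only remove nonnegative terms from the numerator.

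Fix $t<2A$. There are at most $bt$ slots up to step $t$, so all are safe except with probability $t/(4A)$. Condition on calibration documents for which they are all safe. Then $(M_u-u)_{u\le t}$ is a supermartingale. Optional stopping gives $\mathbb E[M_{\tau\wedge t}]\le t$, so the conditional probability that $\tau\le t$ is at most $t/(4A)$.

Adding the two bounds gives $\Pr(\tau\le t)\le t/(2A)$, and this is trivial for $t\ge2A$. Finally, $\mathbb E[\tau]\ge\sum_{t=0}^{2A-1}(1-t/(2A))\ge A$. ∎

### A.3 Proof of Theorem 3

**Lemma 1.** *For any distribution $q$ on $\mathcal Y$, we have $\sup_\beta\rho(\beta;P,q)\ge G(b)/b$.*

*Proof.* For probability vectors $\pi$ on $\{0\}\cup\mathcal S$ with $\pi_0\le1/b$, put

$$F(\pi,R)=\pi_0\,\mathrm{KL}(q\|PR)+\sum_s\pi_s\,\mathrm{KL}(K_s\|R_s).$$

Then $b\max_\pi F(\pi,R)$ is the objective in (1). For strictly positive $R$, the function $F$ is finite, continuous, linear in $\pi$ and convex in $R$. Both domains are convex, and that of $\pi$ is compact. Sion's minimax theorem [17] therefore gives a $\pi^*$ with $F(\pi^*,R)\ge G(b)/b$ for all strictly positive $R$. By convexity, the inequality extends to every $R$.

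Fix $\eta\in(0,1)$. Mix $\pi^*$, with weight $1-\eta$, with a positive vector whose zeroth entry is below $1/b$. This gives a positive $\pi$ with $\pi_0<1/b$ and $\min_RF(\pi,R)\ge(1-\eta)G(b)/b$.

Let $R$ attain this minimum, which is finite. Define $e_0=q/(PR)$ and $e_s=K_s/R_s$, taking a ratio to be zero when its numerator is zero. The derivative of $F(\pi,\cdot)$ at $R$ towards any kernel $R'$ is nonnegative. That is,

$$\sum_{s,y}R'_s(y)\big(\pi_0P_se_0(y)+\pi_se_s(y)\big)\le1.\tag{5}$$

Set $f=\pi_0e_0$ and $a_s=\max_y\{f(y)+\pi_se_s(y)/P_s\}$. Taking each $R'_s$ in (5) to be a point mass at a maximizer gives $\max f\le\sum_sP_sa_s\le1$. Also $P_s(a_s-f)/\pi_s\ge e_s$. So the first two terms of (3) sum to at least $F(\pi,R)$.

To meet the strict inequalities required of a plan, replace $f$ by $(f+\eta)/(1+2\eta)$ and $a_s$ by $(a_s+2\eta)/(1+2\eta)$. We still have $\sum_sP_sa_s\le1$, and the first two terms fall by at most $\log(1+2\eta)$ in total. The resulting plan has $\rho\ge(1-\eta)G(b)/b-\log(1+2\eta)$. Let $\eta\to0$. ∎

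We now prove the theorem. Validity follows from Theorem 2. The monitor submits each stream document at most once and makes at most $bn+1$ calls in any $n$ steps. It remains to bound the delay.

**The menu.** Enumerate the plans with rational entries, and take the first $k$ as the menu. Let $g_k$ be $b$ times the largest value of $\rho(\cdot;P,q)$ on the menu. By Lemma 1 and continuity, $\lim_kg_k\ge G(b)$.

Fix $k$ for now. All estimates below are uniform over scenarios and over pairs $(P,q)$ with $\min_sP_s\ge1/k$ and $g_k\ge3/k$. By uniform continuity, there is a $\zeta>0$ with two properties.

- If $\delta\le\zeta$ and $\|\hat P-P\|_\infty\le\zeta$, all log payoffs from the menu are bounded in absolute value by a constant.
- If also $\|\hat q-q\|_\infty\le\zeta$, the selected plan has post-change expected log payoff at least $(g_k-1/(2k))/b$.

We have $\delta\le\zeta$ for large $A$. Call the calibration set *typical* if $\|\hat P-P\|_\infty\le\zeta$, and condition on a typical one.

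**One block.** Let $V_j$ be the total log payoff in block $j$. Let $\mathcal H_j$ be everything the monitor has seen by the end of that block. Suppose that block $j-2$ lies entirely after the change.

Within each of blocks $j-1$ and $j$, the source (fresh, or calibration of a given type) and the answer of the calls are conditionally i.i.d. until the fresh documents run out. A block has between $b\ell-1$ and $b\ell+1$ slots, and every plan has $0<b\pi_0<1$. By Chebyshev's inequality, with conditional probability $1-O(1/\ell)$, block $j$ uses an estimate with $\|\hat q-q\|_\infty\le\zeta$ and does not run out. Since log payoffs are bounded,

$$\mathbb E[V_j\mid\mathcal H_{j-2}]\ge\ell\big(g_k-1/(2k)\big)-O(1)\ge\ell(g_k-1/k)$$

once $\ell=\ell_k$ is large enough. Fix this $\ell$.

**Many blocks.** Let $n=\lceil\log(4A)/(\ell(g_k-2/k))\rceil$, and consider $n+2$ consecutive post-change blocks. For the last $n$ of them, the conditional means above sum to at least $\log(4A)+n\ell/k$.

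The variables $V_j-\mathbb E[V_j\mid\mathcal H_{j-2}]$ are bounded and are uncorrelated at lags of two or more. By Chebyshev's inequality, $\sum_jV_j\ge\log(4A)$ with probability $1-O(1/\log A)$, whatever the earlier history. On that event an alarm has occurred, because $M_t$ is at least the product of the payoffs over any run of steps ending at $t$.

Repeating this over successive groups of $n+2$ blocks bounds the expected delay by

$$\ell+\frac{(n+2)\ell}{1-O(1/\log A)}=(1+o(1))\frac{\log A}{g_k-2/k}.$$

**Atypical calibration sets.** The delay never exceeds $2A$. In any scenario $\tau^*<2A$, so Theorem 2 gives $\Pr(\tau>\tau^*)\ge1/(2A)$. By Hoeffding's inequality, atypical sets add at most $(2A)^2\cdot2|\mathcal S|e^{-2m\zeta^2}=o(1)$ to the conditional expected delay.

The estimates are uniform for each $k$, so we may let $k\to\infty$ slowly with $A$, at a rate that does not depend on $P$ or $Q$. ∎

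### A.4 Proof of Theorem 4

This proof does not use the relation $q=QK$.

**Upper bounds for parts 1 and 2.** Taking $R=K$ gives $G(b)\le I$.

Let $y^*$ maximize $\Lambda$, and let $R_s$ be the mixture of $K_s$ and a point mass at $y^*$ with weights $1-\eta$ and $\eta$. Then

$$\kappa_0=I-(b^*-1)\eta+O(\eta^2),\qquad\kappa_1\le-\log(1-\eta)=\eta+O(\eta^2).$$

Taking $\eta$ small shows that $G(b)<I$ whenever $b<b^*$.

If $\sigma>0$, put $z_s=(\Lambda-K_s\Lambda)/\sigma_s$, with $z_s=0$ when $\sigma_s=0$. For $R_s(y)=K_s(y)(1+\eta z_s(y))$,

$$\kappa_0=I-\sigma\eta+O(\eta^2),\qquad\kappa_1=\eta^2/2+O(\eta^3).$$

Hence $G(b)<I$ for every $b$. For large $b$, the choice $\eta=\sigma/b$ gives $G(b)\le I-\sigma^2/(2b)+O(b^{-2})$.

**Lower bounds for parts 1 and 2.** Take any $R$ with $\kappa_1<\infty$. Put $r=PR$ and $\Delta_s=R_s\Lambda-K_s\Lambda$. By Jensen's inequality and $p\Lambda=1$,

$$\kappa_0=I-q\log(r/p)\ge I-\log(r\Lambda)\ge I-\sum_sP_s\Delta_s.\tag{6}$$

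If $\sigma_s=0$, then $\Lambda$ is constant on the support of $K_s$. By data processing, $R_s$ gives that support probability at least $e^{-\kappa_1}\ge1-\kappa_1$. Therefore

$$\Delta_s\le(b^*-K_s\Lambda)\kappa_1.\tag{7}$$

When $\sigma=0$, (6) and (7) give

$$\kappa_0+(b^*-1)\kappa_1\ge I.\tag{8}$$

Thus $G(b)=I$ for $b\ge b^*$. This completes part 1, and part 2 in the case $\sigma=0$.

If $\sigma_s>0$ and $\eta>0$ is small, the variational formula for relative entropy gives

$$\kappa_1\ge K_s\log(1-\eta z_s)-\log\big(R_s(1-\eta z_s)\big)\ge-\frac{\eta^2}2-O(\eta^3)+\frac{\eta\Delta_s}{\sigma_s},$$

uniformly in $R$. Combining this with (7) for the remaining types,

$$\sum_sP_s\Delta_s\le\Big(b^*-1+\frac\sigma\eta\Big)\kappa_1+\frac{\sigma\eta}2+O(\eta^2).$$

For large $b$, take $\eta=\sigma/(b-b^*)$. Then (6) gives $\kappa_0+(b-1)\kappa_1\ge I-\sigma^2/(2b)-O(b^{-2})$, which proves part 2.

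**Part 3.** For $R_s=(1-\eta)K_s+\eta q$, we have $\kappa_0\le\log(1/\eta)$ and $\kappa_1\le-\log(1-\eta)$. The choice $\eta=1/2$ gives $G(b)\le b\log2$, which is at most $1+\log b$ on $[1,2]$. For $b\ge2$, the choice $\eta=1/b$ gives $G(b)\le\log b+(b-1)\log\frac b{b-1}\le1+\log b$.

**Part 4.** Inequality (8) gives $\max\{\kappa_0,\kappa_1\}\ge I/b^*$. For reproducible $K$ we have $R_s\ge e^{-\kappa_1}K_s$, so $D_\infty(p\|PR)\le\kappa_1$. Conversely, let $\gamma=D_\infty(p\|r)<\infty$. The kernel $R_s=e^{-\gamma}K_s+(r-e^{-\gamma}p)$ has $PR=r$ and $\kappa_1\le\gamma$. The two minima are therefore equal. ∎

### A.5 Proof of Theorem 5

**Lower bound.** Let $r$ attain $G_{\rm mem}(b)$. The null annotator repeats its earlier answer on every document it has seen. It gives an unseen document an independent draw from $r$ during the windows $W_k$, and the reference label at other times.

Follow Section A.1, without conditioning on types. A call on a previously seen document has divergence zero. The type of an unseen document is independent of the history. A first call therefore has divergence $\mathrm{KL}(p\|r)$ on an old document and $\mathrm{KL}(q\|r)$ on a new one. The rest of the argument is unchanged, with these two values in place of $\kappa_1$ and $\kappa_0$.

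**Upper bound.** The rate $G_{\rm mem}$ is (1) for a single type with label distribution $p$. Use Plan-based Betting for this one-type problem, with $\delta=0$ and with $p$ known for the selection of plans. Whenever a calibration document is required, submit one that has never been used. There are at most $2Ab\le m$ calls, so one is always available.

Under any i.i.d. law, the submitted document is independent of the history and of the coin that chose its source. The answer is then conditionally independent of that coin, even if the annotator remembers every earlier call. With baseline $a$, the expected payoff is $\mathbb E[f(Y)+a-f(Y)]/a=1$. Validity follows as in Section A.2.

In a scenario, the answers after the change are independent, with law $p$ on calibration documents and law $q$ on post-change documents. Lemma 1 and the delay analysis of Section A.3 apply, with $\hat P=P$.

**Strictness.** For the one-type problem, $\sigma^2=\mathrm{Var}_p(\Lambda)>0$. Part 1 of Theorem 4 gives $G_{\rm mem}(b)<I$. ∎
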